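\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sbd}{\mathbb{S}^{d-1}}
\newcommand{\Ws}{\Wc_{\mathrm{sym}}}
\newcommand{\nw}[1]{\|#1\|_{\Wc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

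\title{A Universal Lower Bound for Atomic Norm Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any atomic set, a Gaussian width tells how many random measurements suffice for atomic norm minimization. Bounds on how many measurements are necessary have been worked out only for special atomic sets. We prove one that holds for all of them. Let the atoms lie in the Euclidean unit ball $B_2^d$, let $B_\Wc$ be the unit ball of the atomic norm, and let $s\geq2$. Then any linear map that allows exact recovery of all $s$-sparse signals by atomic norm minimization, or stable recovery by any decoder, has at least a constant times $w^2(\sqrt s B_\Wc\cap B_2^d)$ rows. It follows that every atomic set spanning $\R^d$ requires on the order of $s\ln(ed/s)$ measurements, so that none is easier than the canonical basis. Gaussian measurements attain the width bound under a natural regularity condition. Without that condition, we show that a semidefinite program determines the minimum number of measurements for stable recovery with $N$ atoms up to a factor $\ln N$, and that standard Gaussian measurements are optimal up to this factor whenever the symmetry group of the atoms is irreducible.
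\end{abstract}

\section{Introduction}
An \emph{atomic set} is a compact set $\Wc$ that spans $\R^d$. Put $\Ws:=\Wc\cup(-\Wc)$ and $B_\Wc:=\conv(\Ws)$. The \emph{atomic norm} $\nw{\cdot}$ is the norm with unit ball $B_\Wc$~\cite{C12}. We write $\Sigma_{\Wc,s}$ for the set of linear combinations of at most $s$ atoms. Following \cite{Ch22}, the \emph{tail} of a signal $z$ is
\[
\sigma_{\Wc,s}(z):=\inf\{\nw{z-v}: v\in\Sigma_{\Wc,s}\}.
\]
Given a linear map $\Ac:\R^d\to\R^m$ and the measurements $y=\Ac z_0$, atomic norm minimization estimates $z_0$ by
\begin{equation}\label{equ:P}\tag{$\text{P}_\Wc$}
\hat z\in\argmin_{z\in\R^d}\nw{z}\quad\text{subject to}\quad \Ac z=y.
\end{equation}

The general theory of \eqref{equ:P} is a theory of sufficient conditions. A random map succeeds once $m$ exceeds the squared \emph{Gaussian width}
\[
w(S):=\E\sup_{x\in S}\ip{g}{x},\qquad g\sim N(0,I_d),
\]
of a suitable set $S$ of bad directions~\cite{C12,T14,Ch22}. In the standard examples the atoms have length at most one, and $S$ lies in a constant multiple of
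\begin{equation}\label{equ:L}
L_{\Wc,s}:=\sqrt s\,B_\Wc\cap B_2^d .
\end{equation}
This is the usual convex substitute for the set of sparse unit vectors; see \cite{JL17} for general norms. We write
\[
\omega_s(\Wc):=w(L_{\Wc,s}).
\]

This paper is about the converse. Could a carefully designed map, perhaps with a better decoder, use far fewer than $\omega_s^2(\Wc)$ measurements? Could a well chosen atomic set avoid the logarithmic factor of compressed sensing? We show that the answer to both questions is no.

\subsection{Notations}
$\Nc(\Ac)$ is the null space of $\Ac$, and the number of measurements $m$ is always at least one. $B_2^d$ and $\Sbd$ are the Euclidean unit ball and sphere. For a matrix $X$, the singular values are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, and $\|X\|_F$, $\|X\|_*$ are the Frobenius and nuclear norms. The symbol $\preceq$ denotes the semidefinite order. The letters $c,C$ stand for positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\leq b\leq Ca$.

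The definition of $\omega_k(\Wc)$ makes sense for every real $k\geq1$, and also when $\Wc$ does not span. Since $L_{\Wc,k}\subset\sqrt{k/s}\,L_{\Wc,s}$ for $k\geq s$,
\begin{equation}\label{equ:mono}
\omega_s^2(\Wc)\leq\omega_k^2(\Wc)\leq\frac ks\,\omega_s^2(\Wc),\qquad k\geq s.
\end{equation}

\subsection{Examples}
\begin{example}[Compressed Sensing]\label{exa:cs}
For the canonical basis the atomic norm is the $\ell_1$ norm, and $\omega_s^2\asymp s\ln(ed/s)$. This many measurements are sufficient. Their necessity is closely tied to the Gelfand widths of the $\ell_1$ ball and to the neighborliness of centrally symmetric polytopes; see \cite{GG84,LN06,FPRT10,FRbook}.
\end{example}

\begin{example}[Frames]
For a frame of $N$ vectors, \eqref{equ:P} is the $\ell_1$-synthesis method \cite[Lemma 5.1]{Ch22}. Chen \cite[Theorems 3.4 and 3.5]{Ch22} proves that on the order of $s\ln(N/s)$ measurements are necessary if the frame is \emph{$s$-even}, meaning that every signed sum of $j\leq s$ distinct atoms has atomic norm exactly $j$. We treat arbitrary frames in Section \ref{sec:frame}.
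\end{example}

\begin{example}[Infinite Atomic Sets]
Rank one matrices of unit norm give the nuclear norm, and unit vectors supported on one block give the group $\ell_1$ norm. The bounds of \cite{Ch22} do not cover such sets. Lower bounds for them have been proved one model at a time~\cite{CK15,DU18}, using explicit formulas for the norms. See Section \ref{sec:matrix}.
\end{example}

\begin{example}[Irreducible Atomic Sets]\label{exa:irr}
We call $\Wc$ \emph{irreducible} if its longest atom has length one and the group of orthogonal maps preserving $\Ws$ has no invariant subspace other than $\{0\}$ and $\R^d$. After scaling, this covers many of the examples in \cite{C12}: the canonical basis, sign vectors, rank one matrices and tensors, rank one sign matrices, and orthogonal matrices.
\end{example}

\subsection{Contributions and Organization}
Our main contribution is a lower bound that assumes nothing about the atoms. Theorem \ref{thm:main} states that
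\begin{equation}\label{equ:intro1}
m\geq c\,\omega_s^2(\Wc)\qquad\text{for every atomic set }\Wc\subset B_2^d
\end{equation}
and every linear map for which \eqref{equ:P} recovers all of $\Sigma_{\Wc,s}$, where $s\geq2$. The same bound holds for every stable decoder, and even for randomized schemes that only need to succeed on each fixed signal with probability $2/3$. From it we deduce Theorem \ref{thm:log}:
\begin{equation}\label{equ:intro2}
m\geq c\,s\ln(ed/s)\qquad\text{for every atomic set in }\R^d.
\end{equation}

Earlier lower bounds have two steps. One constructs many sparse vectors that are far apart, and one shows that few measurements cannot separate them. The second step is known to work for general norms \cite{FPRT10,DIPW10,BIPRW,Ch22}. The first step is the obstacle, since for a general atomic set we cannot even tell the norm of a sum of $s$ atoms. The $s$-even condition assumes this difficulty away. Moreover, the expected conclusion fails for norms that are not generated by the atoms: Backurs et al.\ \cite{BIPRW} show that $s$-sparse probability measures on a planar grid with $d$ points have doubling dimension $O(s\ln\ln d)$ in the earth mover norm.

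We replace the first step by an inequality between Gaussian width and metric entropy, Theorem \ref{thm:entropy}. It has to be free of logarithmic losses, because a logarithm is the whole content of \eqref{equ:intro2}. Its proof applies Maurey's sampling argument \cite{P81} on the face that contains the projection of a Gaussian vector, after a fixed point argument has put the atomic ball in a suitable position.

Our second contribution is to compare Gaussian measurements with the best possible design. Under a regularity condition they attain \eqref{equ:intro1} (Theorem \ref{thm:regular}). This also gives a general setting in which the subgaussian sample size of \cite[Corollary 4.7]{Ch22} is optimal. Not every atomic set attains \eqref{equ:intro1}, as Example \ref{exa:hadamard} shows. For an arbitrary set of $N$ atoms, Theorem \ref{thm:sdp} determines the minimum number of measurements for stable recovery up to a factor $\ln N$. For irreducible atomic sets, Theorem \ref{thm:irr} shows that if any $m$ measurements are stable, then so are $O(\min\{m\ln N,\,m^2/s\})$ standard Gaussian ones.

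Section \ref{sec:nsp} relates the recovery guarantees to null spaces. Section \ref{sec:entropy} proves the entropy inequality, and Section \ref{sec:min} derives the lower bounds. Gaussian measurements are the subject of Section \ref{sec:gauss}. Frames and low rank matrices are discussed in Sections \ref{sec:frame} and \ref{sec:matrix}.

\section{Recovery Guarantees}\label{sec:nsp}
We consider three guarantees. Throughout, $s$ is a positive integer and $K\geq1$.

\begin{definition}\label{def:rec}
(a) $\Ac$ is \emph{exact of order $s$} if every $z_0\in\Sigma_{\Wc,s}$ is the unique solution of \eqref{equ:P} with $y=\Ac z_0$.

(b) $\Ac$ is \emph{$K$-stable of order $s$} if there is a map $\Delta:\R^m\to\R^d$ such that
\begin{equation}\label{equ:stable}
\nw{z-\Delta(\Ac z)}\leq K\sigma_{\Wc,s}(z)
\end{equation}
for every $z\in\R^d$.

(c) A random pair $(\Ac,\Delta)$ is \emph{$K$-stable of order $s$ in probability} if, for each fixed $z$, \eqref{equ:stable} holds with probability at least $2/3$. Here $\Delta(y)$ is assumed jointly measurable in $y$ and the randomness.
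\end{definition}

If $T$ is an invertible matrix, then $\|Tz\|_{T\Wc}=\nw z$. Hence all three guarantees are preserved when $(\Wc,\Ac)$ is replaced by $(T\Wc,\Ac T^{-1})$.

Besides the tail we use the \emph{margin}
\[
\mu_{\Wc,s}(z):=\inf\{\nw{z-v}-\nw v: v\in\Sigma_{\Wc,s}\}.
\]
Both functions vanish at $0$ and are $1$-Lipschitz for the atomic norm.

\begin{definition}
Let $\phi$ be either $\sigma_{\Wc,2s}$ or $\mu_{\Wc,s}$. The map $\Ac$ has the \emph{$(\phi,K)$ null space property}, or $(\phi,K)$-NSP, if $\nw z\leq K\phi(z)$ for all $z\in\Nc(\Ac)$.
\end{definition}

For $\phi=\mu_{\Wc,s}$ this is the strong null space property of \cite{Ch22}, with the atomic norm in place of the Euclidean one. The arguments in the next lemma are standard \cite{CDD09,B14,Ch22}.

\begin{lemma}\label{lem:nsp}
(a) If $\Ac$ is exact of order $2s$, then it has the $(\sigma_{\Wc,2s},2)$-NSP.

(b) If $\Ac$ is $K$-stable of order $s$, then it has the $(\sigma_{\Wc,2s},K)$-NSP.

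(c) If $\Ac$ has the $(\phi,K)$-NSP, then it is $2K$-stable of order $s$. When $\phi=\mu_{\Wc,s}$, any solution of \eqref{equ:P} can serve as the decoder.
\end{lemma}
\begin{proof}
(a) Let $z\in\Nc(\Ac)$ and $v\in\Sigma_{\Wc,2s}$. The vectors $v$ and $v-z$ have the same measurements, so $\nw v\leq\nw{z-v}$. Thus $\nw z\leq2\nw{z-v}$.

(b) Let $z\in\Nc(\Ac)$ and $v,v'\in\Sigma_{\Wc,s}$. By \eqref{equ:stable}, $\Delta(\Ac(z-v))=\Delta(\Ac(-v))=-v$. Applying \eqref{equ:stable} to $z-v$ gives $\nw z\leq K\nw{z-v-v'}$.

(c) First let $\phi=\sigma_{\Wc,2s}$. If $\Ac z=\Ac z'$, then
\[
\nw{z-z'}\leq K\sigma_{\Wc,2s}(z-z')\leq K\big(\sigma_{\Wc,s}(z)+\sigma_{\Wc,s}(z')\big).
\]
So $\sigma_{\Wc,s}$ is coercive on each nonempty set $\{z:\Ac z=y\}$, and we may let $\Delta(y)$ be a minimizer on that set. The same inequality then gives \eqref{equ:stable} with $2K$.

Now let $\phi=\mu_{\Wc,s}$ and $h=\hat z-z_0\in\Nc(\Ac)$. Since $\nw{\hat z}\leq\nw{z_0}$, every $v\in\Sigma_{\Wc,s}$ satisfies
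\[
\nw{h+v}\leq\nw{\hat z}+\nw{z_0-v}\leq\nw v+2\nw{z_0-v}.
\]
Therefore $\nw h\leq K\mu_{\Wc,s}(h)\leq2K\sigma_{\Wc,s}(z_0)$.
\end{proof}

\section{Gaussian Width and Entropy}\label{sec:entropy}
This section involves no measurements. Its purpose is to show that every atomic set has many well separated sparse vectors.

\begin{definition}
Let
\[
V_s(\Wc):=\Big\{\frac1s(a_1+\cdots+a_s): a_1,\dots,a_s\in\Ws\Big\}\subset\Sigma_{\Wc,s}\cap B_\Wc.
\]
The \emph{entropy} $H_s(\Wc)$ is the logarithm of the largest cardinality of a subset of $V_s(\Wc)$ whose points are at atomic distance at least $1/2$ from each other.
\end{definition}

The entropy is finite, and $H_s(T\Wc)=H_s(\Wc)$ for invertible $T$. Also $H_s(\Wc)\geq\ln2$, because $V_s(\Wc)$ contains $\pm a$ for any extreme point $a$ of $B_\Wc$.

We want to bound $\omega_s^2(\Wc)$ by $H_s(\Wc)$. A direct net argument does not do this. Moving a point by atomic distance $1/2$ can change its inner product with $g$ by half the dual norm of $g$, and this error may be much larger than the quantity being estimated. We will therefore replace $g$ by a vector whose dual norm is attained at a short element of $V_s(\Wc)$.

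Let $D\subset\R^d$ be a convex body with $D=-D$, and let $\Pi_D$ be the Euclidean projection onto $D$. For $g\sim N(0,I_d)$ define
\begin{equation}\label{equ:pxi}
p:=\Pi_D(g),\qquad \xi:=g-p,\qquad M(D):=\E[pg^T],\qquad\Lambda(D):=\E\ip\xi p.
\end{equation}
We recall some standard facts; see \cite{PZ26} for their use in the study of Gaussian widths. Both $p$ and $\xi$ are odd $1$-Lipschitz functions of $g$, and
\begin{equation}\label{equ:normal}
\ip\xi p=\max_{u\in D}\ip\xi u.
\end{equation}
The map $\Pi_D$ is the gradient of the convex function $x\mapsto\max_{u\in D}(\ip xu-\|u\|_2^2/2)$. So its Jacobian $J$ is symmetric and satisfies $0\preceq J\preceq I$ almost everywhere. Gaussian integration by parts gives $M(D)=\E J(g)$. In particular $M(D)$ is symmetric and $0\preceq M(D)\preceq I$.

\begin{lemma}\label{lem:face}
Let $\Wc\subset bB_2^d$ be an atomic set and $D=B_\Wc$. Then
\[
\Lambda(D)^2\leq8\big(H_s(\Wc)+1\big)\Big(\E\|p\|_2^2+\frac{b^2}{s}\Big).
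\]
\end{lemma}
\begin{proof}
We first build a net by choosing short vectors first. Let $R_1=V_s(\Wc)$. As long as the compact set $R_j$ is not empty, let $v_j$ be a point of $R_j$ with the smallest Euclidean norm, and put
\[
R_{j+1}=\{v\in R_j:\nw{v-v_j}\geq1/2\}.
\]
The process selects at most $e^{H_s(\Wc)}$ points. Given $v\in V_s(\Wc)$, the last index $j$ with $v\in R_j$ satisfies
\begin{equation}\label{equ:net}
\nw{v-v_j}<1/2\qquad\text{and}\qquad\|v_j\|_2\leq\|v\|_2.
\end{equation}

Now fix $g$ and let $\lambda=\ip\xi p$. By \eqref{equ:normal}, $\lambda$ is the dual norm of $\xi$. Write $p=\sum_it_ia_i$ as a finite convex combination of points $a_i\in\Ws$ with all $t_i>0$. Then \eqref{equ:normal} forces $\ip\xi{a_i}=\lambda$ for each $i$. Draw $s$ of these points independently with probabilities $t_i$. Their average has expected squared length at most $\|p\|_2^2+b^2/s$. Hence there is $v\in V_s(\Wc)$ with
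\[
\ip\xi v=\lambda\qquad\text{and}\qquad\|v\|_2^2\leq\|p\|_2^2+b^2/s.
\]
The point $v_j$ from \eqref{equ:net} has $\ip\xi{v_j}\geq\lambda-\lambda\nw{v-v_j}\geq\lambda/2$. It follows that
\begin{equation}\label{equ:lambda}
\lambda\leq2Z\sqrt{\|p\|_2^2+b^2/s},
\end{equation}
where $Z$ is the maximum of $0$ and the numbers $\ip\xi{v_i}/\|v_i\|_2$ over all nonzero points $v_i$ of the net.

The net does not depend on $g$. Each of these numbers is an odd $1$-Lipschitz function of $g$, so by Gaussian concentration it exceeds $t>0$ with probability at most $e^{-t^2/2}$. Therefore
\[
\E Z^2\leq\int_0^\infty\min\{1,e^{H_s(\Wc)-u/2}\}\,du=2H_s(\Wc)+2.
\]
Take expectations in \eqref{equ:lambda} and apply the Cauchy--Schwarz inequality.
\end{proof}

Lemma \ref{lem:face} is useful when $\E\|p\|_2^2$ is at most a constant times $\Lambda(D)$. This can fail badly, for instance when $D$ is a very large ball and $\xi$ is almost always zero. The next lemma gives a condition that rules this out. It uses parity to improve the Gaussian Poincar\'e inequality, a device familiar from \cite{CFM04}.

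\begin{lemma}\label{lem:gap}
If $M(D)\preceq\frac12I$, then $\tr M(D)\leq3\Lambda(D)$ and $\E\|p\|_2^2\leq2\Lambda(D)$.
\end{lemma}
\begin{proof}
Write $M=M(D)$, and let $p=\sum_jp_j$ be the Hermite expansion of $p$, with $p_j$ of degree $j$. Only odd degrees occur, and $p_1=Mg$. Hence
\[
\E\|J(g)\|_F^2=\sum_jj\,\E\|p_j\|_2^2\geq3\E\|p\|_2^2-2\|M\|_F^2.
\]
From $0\preceq J\preceq I$ we get $\E\|J(g)\|_F^2\leq\tr M$. From $0\preceq M\preceq\frac12I$ we get $2\|M\|_F^2\leq\tr M$. Thus $\E\|p\|_2^2\leq\frac23\tr M$, and $\Lambda(D)=\tr M-\E\|p\|_2^2\geq\frac13\tr M$. Both claims follow.
\end{proof}

We now show that this condition can always be enforced by shrinking the body in a controlled number of directions. Fixed point theorems have been used to produce other positions of convex bodies in \cite{MY21,GN26}.

\begin{lemma}\label{lem:position}
For every convex body $D_0=-D_0$ there is a positive definite matrix $T\preceq I$ such that
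\[
M(TD_0)\preceq\tfrac12I\qquad\text{and}\qquad\rank(I-T)\leq2\tr M(TD_0).
\]
\end{lemma}
\begin{proof}
Choose $b$ with $D_0\subset bB_2^d$. In the space of symmetric matrices with the trace inner product, define
\[
\mathcal C=\{X\succeq0:\tr X\leq bd\},\qquad\Phi(X)=\tfrac12I-M(e^{-X}D_0).
\]
The projection of a point onto a convex body depends continuously on the body, so $\Phi$ is continuous by dominated convergence. By Brouwer's theorem, the map $X\mapsto\Pi_{\mathcal C}(X-\Phi(X))$ has a fixed point $X\in\mathcal C$. This means that
\begin{equation}\label{equ:vi}
\ip{\Phi(X)}{Y-X}\geq0\qquad\text{for all }Y\in\mathcal C.
\end{equation}
Set $T=e^{-X}$ and $M=M(TD_0)$. The choice $Y=0$ gives $\ip{\Phi(X)}X\leq0$.

We claim that $\tr X<bd$. Let $x_1,\dots,x_d$ be orthonormal eigenvectors of $X$, with eigenvalues $t_i\geq0$. Every $u\in TD_0$ has $|\ip u{x_i}|\leq be^{-t_i}$, so
\[
\ip{Mx_i}{x_i}=\E\big[\ip p{x_i}\ip g{x_i}\big]\leq be^{-t_i}.
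\]
Consequently
\[
\tfrac12\tr X\leq\ip MX\leq b\sum_{i=1}^dt_ie^{-t_i}\leq\frac{bd}e,
\]
which proves the claim.

We may therefore take $Y=X+\e xx^T$ in \eqref{equ:vi}, for any $x$ and small $\e>0$. This gives $\Phi(X)\succeq0$, that is, $M\preceq\frac12I$. Now $\Phi(X)$ and $X$ are positive semidefinite and $\ip{\Phi(X)}X\leq0$, so $\Phi(X)X=0$. Thus $M$ acts as $\frac12I$ on the range of $X$, which is the range of $I-T$. Since $M\succeq0$, we obtain $\tr M\geq\frac12\rank(I-T)$.
\end{proof}

\begin{theorem}\label{thm:entropy}
For every atomic set $\Wc\subset B_2^d$ and every positive integer $s$,
\[
\omega_s(\Wc)\leq24\sqrt{H_s(\Wc)+1}.
\]
\end{theorem}
\begin{proof}
Let $h=H_s(\Wc)+1$ and $r=\sqrt{10h}$. Apply Lemma \ref{lem:position} to $D_0=r\sqrt sB_\Wc$. Put $D=TD_0$, and define $p,\xi,M,\Lambda$ by \eqref{equ:pxi} for this body.

The body $D$ is the unit ball of the atomic set $r\sqrt s\,T\Wc$. That set lies in $r\sqrt sB_2^d$ and has the same entropy as $\Wc$. Lemmas \ref{lem:face} and \ref{lem:gap} give
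\[
\Lambda^2\leq8h(2\Lambda+10h).
\]
Equivalently $(\Lambda-20h)(\Lambda+4h)\leq0$. Using Lemmas \ref{lem:gap} and \ref{lem:position} once more, we get
\begin{equation}\label{equ:three}
\Lambda\leq20h,\qquad\E\|p\|_2^2\leq40h,\qquad\rank(I-T)\leq2\tr M\leq120h.
\end{equation}

Let $u\in L_{\Wc,s}$. Then $rTu\in D$ and $\|Tu\|_2\leq\|u\|_2\leq1$. By \eqref{equ:normal},
\begin{align*}
\ip gu&=\ip\xi{Tu}+\ip p{Tu}+\ip{(I-T)g}u\\
&\leq\frac1r\ip\xi p+\|p\|_2+\|(I-T)g\|_2.
\end{align*}
The last line does not depend on $u$. Since $0\preceq I-T\preceq I$, we have $\E\|(I-T)g\|_2^2\leq\rank(I-T)$. Hence \eqref{equ:three} yields
\[
\omega_s(\Wc)\leq\sqrt{40h}+\sqrt{40h}+\sqrt{120h}\leq24\sqrt h.\qedhere
\]
\end{proof}

\section{Minimum Number of Measurements}\label{sec:min}
We now turn entropy into measurements. For a linear map $\Ac$ let
\[
q_\Ac(z):=\min\{\nw\eta:\Ac\eta=\Ac z\}.
\]
This defines a norm on $\R^d/\Nc(\Ac)$, a space of dimension at most $m$, and $q_\Ac(z)\leq\nw z$. If $\Ac$ has the $(\phi,K)$-NSP, then
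\begin{equation}\label{equ:quot}
\nw z\leq K\phi(z)+(K+1)q_\Ac(z)\qquad\text{for all }z\in\R^d.
\end{equation}
Indeed, if $\eta$ attains $q_\Ac(z)$, then $z-\eta\in\Nc(\Ac)$, so $\nw{z-\eta}\leq K\phi(z-\eta)\leq K\phi(z)+K\nw\eta$.

Part (a) of the next lemma is the volume argument of \cite{FPRT10,Ch22}. Part (b) adapts the multiscale encoding of \cite{DIPW10,BIPRW} and is proved in the Appendix.

\begin{lemma}\label{lem:volume}
(a) If $\Ac$ has the $(\sigma_{\Wc,2s},K)$-NSP, then $H_s(\Wc)\leq m\ln(4K+5)$.

(b) If $(\Ac,\Delta)$ is $K$-stable of order $s$ in probability, then $H_s(\Wc)\leq\frac32m\ln(8K+12)$.
\end{lemma}
\begin{proof}[Proof of (a)]
Let $v,v'\in V_s(\Wc)$ satisfy $\nw{v-v'}\geq1/2$. Since $v-v'\in\Sigma_{\Wc,2s}$, \eqref{equ:quot} gives $q_\Ac(v-v')\geq\delta:=1/(2K+2)$. By comparing volumes, the unit ball of a normed space of dimension at most $m$ contains at most $(1+2/\delta)^m=(4K+5)^m$ points at mutual distance at least $\delta$.
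\end{proof}

\begin{theorem}\label{thm:main}
Let $\Wc\subset B_2^d$ be any atomic set.

(a) If $s\geq2$ and $\Ac:\R^d\to\R^m$ is exact of order $s$, then
\[
m\geq c\,\omega_s^2(\Wc).
\]

(b) If $s\geq1$ and $\Ac:\R^d\to\R^m$ is $K$-stable of order $s$, or $(\Ac,\Delta)$ is $K$-stable of order $s$ in probability, then
\[
m\geq\frac{c}{\ln(2K)}\,\omega_s^2(\Wc).
\]
\end{theorem}
\begin{proof}
Since $H_s(\Wc)\geq\ln2$, Theorem \ref{thm:entropy} gives $\omega_s^2(\Wc)\leq CH_s(\Wc)$. Part (b) follows from Lemmas \ref{lem:nsp}(b) and \ref{lem:volume}.

For (a), let $t=\lfloor s/2\rfloor\geq s/3$. By Lemma \ref{lem:nsp}(a), $\Ac$ has the $(\sigma_{\Wc,2t},2)$-NSP. Then \eqref{equ:mono} and Lemma \ref{lem:volume}(a) give
\[
\omega_s^2(\Wc)\leq3\omega_t^2(\Wc)\leq3CH_t(\Wc)\leq3Cm\ln13.\qedhere
\]
\end{proof}

The hypotheses of Theorem \ref{thm:main} are invariant under a change of coordinates, while the width is not. So we may replace $\Wc$ by any invertible image $T\Wc\subset B_2^d$, and choose $T$ to make the width large.

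\begin{lemma}\label{lem:john}
For every atomic set $\Wc$ in $\R^d$ there is an invertible $T$ with $T\Wc\subset B_2^d$ and $\omega_s^2(T\Wc)\geq cs\ln(ed/s)$ for all $1\leq s\leq d$.
\end{lemma}
\begin{proof}
Change coordinates so that $B_2^d$ is the ellipsoid of smallest volume containing $B_\Wc$. By John's theorem \cite{Ball97}, $B_2^d\subset\sqrt dB_\Wc$, and there are unit vectors $a_i\in B_\Wc$ and weights $t_i>0$ with
\[
\sum_it_ia_ia_i^T=I,\qquad\sum_it_i=d.
\]
If $s>d/4$, then $L_{\Wc,s}\supset\frac12B_2^d$ and we are done.

Let $s\leq d/4$, and define $\tau$ by $\Pr(|g_1|\geq\tau)=2s/d$. The Gaussian tail estimate gives $\tau\geq c\sqrt{\ln(ed/s)}$. Let $\chi_i$ be the indicator of the event $|\ip g{a_i}|\geq\tau$, and put
\[
Z=\sum_it_i\chi_i,\qquad u=\sum_it_i\chi_i\,\mathrm{sign}(\ip g{a_i})\,a_i.
\]
Then $\nw u\leq Z$ and $\ip gu\geq\tau Z$. Also $\|u\|_2^2\leq Z$, because $\ip ux^2\leq Z\sum_it_i\ip{a_i}x^2=Z$ for every unit vector $x$. So on the event $Z\geq s$, the vector $\sqrt s\,u/Z$ belongs to $L_{\Wc,s}$ and has inner product at least $\tau\sqrt s$ with $g$.

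We have $\E Z=2s$. Each $\chi_i$ is the same even function of $\ip g{a_i}$, so its Hermite expansion has no linear term, and
\[
\mathrm{Cov}(\chi_i,\chi_j)\leq\ip{a_i}{a_j}^2\,\mathrm{Var}(\chi_i)\leq\ip{a_i}{a_j}^2\,\frac{2s}d.
\]
As $\sum_{i,j}t_it_j\ip{a_i}{a_j}^2=\|I\|_F^2=d$, this gives $\mathrm{Var}(Z)\leq2s$. By Cantelli's inequality, $\Pr(Z<s)\leq2s/(2s+s^2)\leq2/3$. Since $0\in L_{\Wc,s}$, we conclude that $\omega_s(\Wc)\geq\tau\sqrt s/3$.
\end{proof}

\begin{theorem}\label{thm:log}
Let $\Wc$ be any atomic set in $\R^d$ and let $s\leq d$. If $s\geq2$ and $\Ac$ is exact of order $s$, then
\[
m\geq c\,s\ln(ed/s).
\]
If $s\geq1$ and the measurements are $K$-stable of order $s$, deterministically or in probability, then $m\geq c\,s\ln(ed/s)/\ln(2K)$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} to $T\Wc$ and $\Ac T^{-1}$, with $T$ from Lemma \ref{lem:john}.
\end{proof}

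\begin{remark}
By Example \ref{exa:cs}, the order $s\ln(ed/s)$ cannot be improved. The restriction $s\geq2$ for exact recovery is needed: a $2\times d$ matrix with pairwise nonparallel unit columns is exact of order $1$ for the $\ell_1$ norm. Signs matter as well, since $2s+1$ measurements suffice to recover all nonnegative $s$-sparse vectors exactly by linear programming \cite{DT05}.
\end{remark}

\begin{remark}
For $s\geq2$ the bounds for stable recovery also hold for deterministic procedures that choose each measurement after seeing the previous ones. Let $\Ac$ consist of the measurements chosen when the signal is $0$. Every $z\in\Nc(\Ac)$ produces the same answers and hence the output $0$, so $\nw z\leq K\sigma_{\Wc,s}(z)$. The proof of Theorem \ref{thm:main}(a) now applies with $K$ in place of $2$.
\end{remark}

For irreducible atomic sets the bound says, up to a logarithmic factor, that each of the $s$ atoms costs the squared Gaussian width of the atomic set.

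\begin{corollary}
If $\Wc$ is irreducible and $\Ac$ is exact of order $s\geq2$, then
\[
m\geq c\min\Big\{d,\ \frac{s\,w^2(\Ws)}{\ln^2(ed)}\Big\}.
\]
\end{corollary}
\begin{proof}
A convex body in $\ell$-position satisfies $\E\nw g\cdot w(B_\Wc)\leq Cd\ln(ed)$, by the theorems of Figiel--Tomczak-Jaegermann and Pisier \cite[Chapters 2 and 3]{P89}. The ellipsoid defining that position is unique, so it is invariant under the symmetries of $B_\Wc$. By irreducibility it is a ball, and the estimate applies to $B_\Wc$.

Let $Y=\|g\|_2+\nw g/\sqrt s$. Then $g/Y\in L_{\Wc,s}$, and the Cauchy--Schwarz inequality gives
\[
\omega_s(\Wc)\geq\E\frac{\|g\|_2^2}Y\geq\frac{(\E\|g\|_2)^2}{\E Y}\geq c\min\Big\{\sqrt d,\ \frac{\sqrt s\,w(\Ws)}{\ln(ed)}\Big\}.
\]
Now use Theorem \ref{thm:main}(a).
\end{proof}

\section{Gaussian Measurements}\label{sec:gauss}
In this section we ask how close Gaussian measurements come to the best design. Let $G$ be an $m\times d$ matrix with independent standard normal entries. Gordon's theorem, in the form of \cite[Proposition 3.3]{T14}, states that for $S\subset\Sbd$ and $t>0$,
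\begin{equation}\label{equ:gordon}
\inf_{x\in S}\|Gx\|_2\geq\sqrt{m-1}-w(S)-t
\end{equation}
with probability at least $1-e^{-t^2/2}$.

\begin{lemma}\label{lem:gordon}
Let $T$ be any $d\times d$ matrix, let $k\geq1$, and let $m\geq20\,\omega_k^2(T\Wc)+2$. With probability at least $1-e^{-m/32}$,
\[
\sqrt k\,\|Tz\|_2\leq\tfrac12\nw z\qquad\text{for all }z\in\Nc(GT).
\]
\end{lemma}
\begin{proof}
If $z$ violates the conclusion, then $Tz/\|Tz\|_2$ lies in both $\Nc(G)$ and $S=2\sqrt k\,TB_\Wc\cap\Sbd$. We have $w(S)\leq2\omega_k(T\Wc)$. For $t=\sqrt m/4$, the right side of \eqref{equ:gordon} is at least $0.45\sqrt m-2\omega_k(T\Wc)>0$.
\end{proof}

\begin{definition}\label{def:regular}
An atomic set $\Wc\subset B_2^d$ is \emph{$s$-regular} with constants $K,\kappa\geq1$ if
\[
\nw z\leq K\mu_{\Wc,s}(z)+\kappa\sqrt s\,\|z\|_2\qquad\text{for all }z\in\R^d.
\]
\end{definition}

\begin{theorem}\label{thm:regular}
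Let $\Wc$ be $s$-regular with constants $K,\kappa$, and let $\Ac=G$ with $m\geq20\kappa^2\omega_s^2(\Wc)+2$. With probability at least $1-e^{-m/32}$, for every $z_0\in\R^d$ all solutions of \eqref{equ:P} satisfy
\[
\nw{\hat z-z_0}\leq4K\sigma_{\Wc,s}(z_0).
\]
Consequently, for $s\geq2$, the smallest number of measurements that is exact of order $s$ lies between $c\,\omega_s^2(\Wc)$ and $20\kappa^2\omega_s^2(\Wc)+3$.
\end{theorem}
\begin{proof}
By \eqref{equ:mono}, Lemma \ref{lem:gordon} applies with $T=I$ and $k=\kappa^2s$. On the event of that lemma, regularity gives the $(\mu_{\Wc,s},2K)$-NSP. The claims follow from Lemma \ref{lem:nsp}(c) and Theorem \ref{thm:main}(a).
\end{proof}

\begin{remark}
Suppose $\Wc\subset B_2^d$, and that the best $s$-term approximations $z_s$ exist and satisfy $\nw{z_s}\leq\alpha\sqrt s\|z\|_2$ for some $\alpha\geq1$. If $\Wc$ is $s$-splittable with constant $\beta\leq1$ in the sense of \cite[Definition 2.5]{Ch22}, then for $v\in\Sigma_{\Wc,s}$,
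\[
\nw{z-v}-\nw v\geq\beta\nw{z-z_s}-\nw{z_s}\geq\beta\nw z-(1+\beta)\nw{z_s}.
\]
So $\Wc$ is $s$-regular with $K=1/\beta$ and $\kappa=2\alpha/\beta$.

The number of subgaussian measurements in \cite[Corollary 4.7]{Ch22} is proportional to $w^2(S_\rho)$, where $S_\rho=\{z\in\Sbd:\nw{z_s}\geq\rho\nw{z-z_s}\}$. Since $S_\rho\subset\alpha(1+1/\rho)L_{\Wc,s}$, Theorem \ref{thm:main} shows that for $s\geq2$ no linear map can improve on $w^2(S_\rho)$ by more than a factor depending on $\alpha$ and $\rho$. The width does not have to be computed to reach this conclusion.
\end{remark}

For general atomic sets there is a second obstruction, measured by the best constant in Definition \ref{def:regular} over all Euclidean structures. For $\phi=\sigma_{\Wc,2s}$ or $\mu_{\Wc,s}$, call a matrix $\Gamma\succeq0$ \emph{feasible} if
\begin{equation}\label{equ:feas}
\ip{\Gamma z}z\geq\big(\max\{\nw z-K\phi(z),0\}\big)^2\qquad\text{for all }z\in\R^d,
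\end{equation}
and let
\begin{equation}\label{equ:sdp}
k(\phi,K):=\min\Big\{\max_{a\in\Wc}\ip{\Gamma a}a:\ \Gamma\text{ is feasible}\Big\}.
\end{equation}
This is a semidefinite program in $\Gamma$. It has infinitely many linear constraints, and we make no claim about solving it efficiently. Large multiples of $I$ are feasible, and the minimum is attained because $\Wc$ spans $\R^d$. Taking for $z$ an extreme point of $B_\Wc$ shows that $k(\phi,K)\geq1$.

The next theorem is in the spirit of the comparison between approximate rank and factorization norms in \cite{LS09}.

\begin{theorem}\label{thm:sdp}
Let $k=k(\phi,K)$ and let $\Gamma$ attain the minimum in \eqref{equ:sdp}.

(a) Every map with the $(\phi,K)$-NSP has $m\geq k/(K+1)^2$.

(b) If $\Wc$ has $N$ elements and $m\geq Ck\ln(e+N/k)$, then $G\Gamma^{1/2}$ has the $(\phi,2K)$-NSP with probability at least $1-e^{-m/32}$.
\end{theorem}
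\begin{proof}
(a) By John's theorem in $\R^d/\Nc(\Ac)$, there is a matrix $Q$ with
\[
\|Qz\|_2\leq q_\Ac(z)\leq\sqrt m\,\|Qz\|_2\qquad\text{for all }z.
\]
By \eqref{equ:quot}, the matrix $(K+1)^2mQ^TQ$ is feasible. Its value is at most $(K+1)^2m$, because $\|Qa\|_2\leq\nw a\leq1$ for $a\in\Wc$.

(b) Let $T=(\Gamma/k)^{1/2}$, so that $T\Wc\subset B_2^d$. Lemma \ref{lem:maurey} in the Appendix gives $\omega_k^2(T\Wc)\leq Ck\ln(e+N/k)$. On the event of Lemma \ref{lem:gordon}, every $z\in\Nc(GT)$ satisfies
\[
\nw z\leq K\phi(z)+\sqrt k\,\|Tz\|_2\leq K\phi(z)+\tfrac12\nw z.\qedhere
\]
\end{proof}

Unlike the set of good measurement matrices, the feasible set of \eqref{equ:sdp} is convex. We can therefore average over symmetries.

\begin{theorem}\label{thm:irr}
Let $\Wc$ be irreducible with $N\leq\infty$ elements, and let $s\leq d$. Suppose some linear map with $m_0$ rows has the $(\phi,K)$-NSP. If
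\[
m\geq CK^2\min\Big\{m_0\ln\Big(e+\frac N{m_0}\Big),\ \ln(2K)\,\frac{m_0^2}s\Big\},
\]
then the standard Gaussian matrix $G$ has the $(\phi,2K)$-NSP with probability at least $1-e^{-m/32}$.
\end{theorem}
\begin{proof}
Let $k=(K+1)^2m_0$. By Theorem \ref{thm:sdp}(a), some feasible $\Gamma$ has value at most $k$. An orthogonal map $U$ that preserves $\Ws$ also preserves $\nw\cdot$ and $\phi$, so $U^T\Gamma U$ is feasible with the same value. The average $\bar\Gamma$ of these matrices over the compact group of all such $U$ is then feasible with value at most $k$. Its eigenspaces are invariant under the group, so it is a multiple of $I$. Since some atom has length one, $\bar\Gamma\preceq kI$. Thus
\[
\nw z\leq K\phi(z)+\sqrt k\,\|z\|_2\qquad\text{for all }z.
\]
By Lemma \ref{lem:gordon}, the conclusion holds as soon as $m\geq20\,\omega_k^2(\Wc)+2$.

It remains to bound $\omega_k^2(\Wc)$. The first bound is Lemma \ref{lem:maurey}. For the second, the given map is $2K$-stable by Lemma \ref{lem:nsp}(c). It is therefore injective on the span of $s$ independent atoms, so $k\geq m_0\geq s$. By \eqref{equ:mono} and Theorem \ref{thm:main}(b),
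\[
\omega_k^2(\Wc)\leq\frac ks\,\omega_s^2(\Wc)\leq CK^2\ln(2K)\,\frac{m_0^2}s.\qedhere
\]
\end{proof}

A nearly quadratic gap does occur, so the exponent $2$ cannot be lowered.

\begin{example}
Let $d=n^2$ and $s=1$. Let $\Wc$ consist of the matrices $n^{-1/2}X$, where each row of $X\in\R^{n\times n}$ is a signed coordinate vector. Then $\nw Z=\sqrt n\max_i\|Z_i\|_1$, where $Z_i$ is the $i$th row. The symmetries include all sign changes of the entries, and they permute the entries transitively, so $\Wc$ is irreducible.

Measure each row by a matrix with $O(\ln n)$ rows that is exact of order $2$ for the $\ell_1$ norm. The rows of an element of $\Sigma_{\Wc,2}$ are $2$-sparse. By Lemma \ref{lem:nsp}(a) applied to each row, these $m_0=O(n\ln n)$ measurements have the $(\sigma_{\Wc,2},2)$-NSP.

Now fix $K$ and take $m=\lfloor\delta n^2\rfloor$ Gaussian measurements, where $0<\delta\leq1/4$. Write $G=[x,\,G']$, with $x$ the column that multiplies the $(1,1)$ entry. Let $\eta$ be the least norm solution of $G'\eta=x$, viewed as a matrix with $\eta_{11}=0$. By the standard bound on the smallest singular value of $G'$, we have $\|\eta\|_F\leq C\sqrt\delta$ with probability tending to one as $n\to\infty$. The direction of $\eta$ is uniform in $\R^{d-1}$, so with probability tending to one we also have
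\[
\max_i\|\eta_i\|_1\leq\sqrt n\max_i\|\eta_i\|_2\leq C\|\eta\|_F.
\]
The matrix unit $E_{11}$ belongs to $\Sigma_{\Wc,2}$. Hence $Z=E_{11}-\eta\in\Nc(G)$ satisfies $\nw Z\geq\sqrt n$ and $\sigma_{\Wc,2}(Z)\leq C\sqrt{\delta n}$. For $\delta=c/K^2$ this violates the $(\sigma_{\Wc,2},K)$-NSP. So on the order of $n^2$ Gaussian measurements are needed.
\end{example}

\section{Signals Sparse in a Frame}\label{sec:frame}
Let $\Fc$ be a frame of $N$ vectors in $\R^d$, and let $F$ be the matrix with these vectors as columns. Then $\|z\|_\Fc=\min\{\|x\|_1:Fx=z\}$.

\begin{corollary}\label{cor:frame}
Let $2\leq s\leq d$.

(a) If $\ell_1$-synthesis recovers every signal in $\Sigma_{\Fc,s}$ from $m$ linear measurements, then $m\geq cs\ln(ed/s)$.

(b) Suppose $\Fc\subset B_2^d$, and that for some $0<\rho<1$ and $\tau\geq1$,
\begin{equation}\label{equ:rnsp}
\|x_S\|_1\leq\rho\|x_{S^c}\|_1+\tau\sqrt s\,\|Fx\|_2\qquad\text{for all }x\in\R^N\text{ and }|S|\leq s.
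\end{equation}
Then the smallest such $m$ equals $\omega_s^2(\Fc)$ up to factors depending only on $\rho$ and $\tau$.
\end{corollary}
\begin{proof}
Part (a) is Theorem \ref{thm:log}. For (b) we check regularity. Let $v=Fu$ with $u$ supported on $S$, where $|S|\leq s$. Choose $x$ with $Fx=z$ and $\|x-u\|_1=\|z-v\|_\Fc$. Then
\[
\|z-v\|_\Fc-\|v\|_\Fc\geq\|x_{S^c}\|_1-\|x_S\|_1\geq\frac{1-\rho}{1+\rho}\|x\|_1-\frac{2\tau\sqrt s}{1+\rho}\|z\|_2,
\]
where the second inequality is a rearrangement of \eqref{equ:rnsp}. Since $\|x\|_1\geq\|z\|_\Fc$, the frame is $s$-regular with $K=(1+\rho)/(1-\rho)$ and $\kappa=2\tau/(1-\rho)$. Now apply Theorem \ref{thm:regular}. Its additive constant is harmless: by \eqref{equ:rnsp} each atom has length at least $1/(\tau\sqrt s)$, so $\omega_s(\Fc)\geq c/\tau$.
\end{proof}

When $N$ is polynomial in $d$ and $s\leq\sqrt d$, part (a) gives the order $s\ln(N/s)$ of \cite[Corollary 5.6]{Ch22} without the $s$-even hypothesis. For much larger $N$ some hypothesis is needed, because $d$ measurements always suffice.

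If $F$ has the null space property of order $s$, then $O(s\ln(N/s))$ subgaussian measurements are enough, with a constant that depends on the frame \cite[Theorem 3.3]{CCL}. The next example shows that no choice of measurements can remove that dependence.

\begin{example}\label{exa:hadamard}
Let $d\geq16s^2$ be a power of two, let $U$ be an orthogonal matrix with entries $\pm d^{-1/2}$, and let
\[
F=\Big[\,I,\ \frac{\sqrt d}{4s}\,U\,\Big].
\]
If $(x,x')\in\Nc(F)$, then $\|x\|_\infty\leq\|x'\|_1/(4s)$ and $\|x'\|_\infty\leq4s\|x\|_1/d\leq\|x\|_1/(4s)$. So any $s$ entries of a null vector carry at most a quarter of its $\ell_1$ norm. Thus $F$ has the null space property of order $s$ with constant $1/3$. In particular $\|e_i\|_\Fc=1$ for each coordinate vector $e_i$.

Suppose $\Ac$ is exact of order $1$, and let $P$ be the orthogonal projection onto $\Nc(\Ac)^\perp$. Expanding in the second half of the frame shows that $\|z\|_\Fc\leq4s\|z\|_2$ for all $z$. Since $\Ac Pe_i=\Ac e_i$, we get $1\leq\|Pe_i\|_\Fc\leq4s\|Pe_i\|_2$. Therefore
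\[
m\geq\sum_{i=1}^d\|Pe_i\|_2^2\geq\frac d{16s^2}.
\]
For fixed $s$ this is proportional to $d$. In contrast, Lemma \ref{lem:maurey} gives $\omega_s^2(T\Fc)\leq Cs\ln(ed)$ whenever $T\Fc\subset B_2^d$. So the bound of Theorem \ref{thm:main} is not attained by every atomic set.
\end{example}

\section{Low Rank Matrices}\label{sec:matrix}
Consider the space of block diagonal matrices with prescribed rectangular blocks of arbitrary sizes. Let $\Mc$ be the set of rank one matrices of unit norm supported on a single block. The atomic norm is the nuclear norm, and $\Sigma_{\Mc,s}$ consists of the matrices of rank at most $s$ in this space. One block gives low rank matrix recovery, blocks with one column give group sparsity, and $1\times1$ blocks give Example \ref{exa:cs}. A single formula covers all of these models and their mixtures.

\begin{corollary}
Let $s\geq2$, and let $X$ be block diagonal with independent standard normal entries in its blocks. The minimum number of linear measurements from which nuclear norm minimization recovers all of $\Sigma_{\Mc,s}$ is, up to absolute constants, $\theta_s^2$, where
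\[
\theta_s:=\E\Big(\sum_{i=1}^s\sigma_i^2(X)\Big)^{1/2}.
\]
\end{corollary}
\begin{proof}
If $\rank V\leq s$, then $\|Z-V\|_*-\|V\|_*\geq\|Z\|_*-2\sum_{i\leq s}\sigma_i(Z)$ by \cite[Lemma 7.7]{Ch22}. So $\Mc$ is $s$-regular with $K=1$ and $\kappa=2$.

Let $X_s$ be the block diagonal matrix obtained by keeping the $s$ largest singular values of $X$. Since $X_s/\|X_s\|_F\in L_{\Mc,s}$, we have $\omega_s(\Mc)\geq\theta_s\geq\sqrt{2/\pi}$. Conversely, every $Z\in L_{\Mc,s}$ satisfies
\[
\ip XZ\leq\|X_s\|_F+\sqrt s\,\sigma_{s+1}(X)\leq2\|X_s\|_F,
\]
so $\omega_s(\Mc)\leq2\theta_s$. Apply Theorem \ref{thm:regular}.
\end{proof}

Theorem \ref{thm:main} needs only upper bounds on the atomic norm, and any decomposition into atoms provides one. This makes it easy to apply when no formula for the norm is available.

\begin{example}
Let $\Wc$ consist of the matrices $uv^T\in\R^{n\times n}$, where $u$ and $v$ are unit vectors with at most $k$ nonzero entries \cite{ROV14}. Let $2\leq s\leq n$. For any such vectors $v_1,\dots,v_s$, the matrix $s^{-1/2}\sum_{i\leq s}e_iv_i^T$ belongs to $L_{\Wc,s}$. Aligning $v_i$ with the $k$ entries of largest magnitude in the $i$th row of a Gaussian matrix gives $\omega_s^2(\Wc)\geq csk\ln(en/k)$. So every map that is exact of order $s$ has $m\geq csk\ln(en/k)$, although the signals have at most $2sk$ real parameters.
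\end{example}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:volume}(b)]
Write $H=H_s(\Wc)$, and let $V\subset V_s(\Wc)$ consist of $e^H$ points at mutual atomic distance at least $1/2$. Fix a positive integer $n$ and put $\e=1/(4K+6)$. Let $v_0,\dots,v_{n-1}$ be uniform on $V$, and let $\eta$ be uniform on a fixed Euclidean ball centered at $0$ and contained in $B_\Wc$. These are independent of each other and of $(\Ac,\Delta)$. For $0\leq j<n$ define
\[
z_j=\sum_{i=j}^{n-1}\e^{i-j}v_i+\e^{n-j}\eta.
\]
Then $\sigma_{\Wc,s}(z_j)\leq\nw{z_j-v_j}\leq\e/(1-\e)=1/(4K+5)$. If \eqref{equ:stable} holds for $z_j$, then
\[
\nw{\Delta(\Ac z_j)-v_j}\leq\frac{K+1}{4K+5}<\frac14,
\]
so $v_j$ is the point of $V$ nearest to $\Delta(\Ac z_j)$.

For a fixed realization of $(\Ac,\Delta)$, let $\pi_j$ be the probability that \eqref{equ:stable} holds for $z_j$. By Fubini's theorem we can fix a realization with $\sum_j\pi_j\geq2n/3$. The vector $\Ac z_j$ can be computed from $\Ac z_0$ and $v_0,\dots,v_{j-1}$. The chain rule for mutual information and Fano's inequality therefore give
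\[
I(v_0,\dots,v_{n-1};\Ac z_0)\geq\sum_{j=0}^{n-1}(\pi_jH-\ln2)\geq n\Big(\frac23H-\ln2\Big).
\]

Let $P$ be the orthogonal projection onto $\Nc(\Ac)^\perp$, and let $r\leq m$ be its rank. If $r=0$ the mutual information is zero. Otherwise, writing $h$ for differential entropy on the range of $P$, it equals
\[
h(Pz_0)-h(\e^nP\eta)=h(Pz_0)-h(P\eta)+rn\ln(1/\e).
\]
Here $z_0\in2B_\Wc$, and $h(P\eta)$ is finite and depends on $P$ only through $r$. So $h(Pz_0)-h(P\eta)$ is bounded above by a number that depends on neither $n$ nor the realization. Dividing by $n$ and letting $n\to\infty$, we obtain
\[
\frac23H\leq\ln2+m\ln(4K+6)\leq m\ln(8K+12).\qedhere
\]
\end{proof}

The following estimate is known; see \cite{GLMP07}. We include a short proof.

\begin{lemma}\label{lem:maurey}
If $\Wc\subset B_2^d$ has at most $N$ elements, not necessarily spanning, then $\omega_k^2(\Wc)\leq Ck\ln(e+N/k)$ for all $k\geq1$.
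\end{lemma}
\begin{proof}
We may assume that $\Wc$ has a nonzero element. Let $n=\lceil k\rceil$ and $u\in L_{\Wc,n}$. Sampling $n$ atoms as in the proof of Lemma \ref{lem:face} gives a random $v\in V_n(\Wc)$ with $\E[\sqrt n\,v]=u$ and $\E\|\sqrt n\,v\|_2^2\leq2$. Hence, for every $g$,
\[
\ip gu\leq\sqrt2\max\big\{\ip gv/\|v\|_2:\ v\in V_n(\Wc),\ v\neq0\big\}.
\]
The expected maximum is at most $\sqrt{2\ln|V_n(\Wc)|}$, and $|V_n(\Wc)|\leq\binom{2N+n}n\leq(e+2eN/n)^n$. Thus
\[
\omega_k^2(\Wc)\leq\omega_n^2(\Wc)\leq4n\ln(e+2eN/n).\qedhere
\]
\end{proof}

\end{document}
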